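# Efficient Statistical Query Learning of Shuffle Ideals Needs Ω(log log n) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The known statistical query algorithms for shuffle ideals recover the pattern one symbol at a time, so they may use $\Theta(n)$ rounds of adaptive queries on strings of length $n$. We study how far this number can be reduced. We construct an element-wise i.i.d. distribution, over $O(\log^{1/3}n)$ symbols, under which learning principal shuffle ideals to a small constant error takes $\Omega(\log\log n)$ rounds whenever the number of queries and the inverse tolerance are quasi-polynomial. The bound is unconditional and holds when the distribution is known. It also holds for extended shuffle ideals under the uniform distribution on an alphabet of at most $n$ symbols. In the positive direction, $O(\log n/\log\log n)$ rounds suffice for principal ideals, with quasi-polynomial query count and inverse tolerance, if the symbols are i.i.d. and every length up to $n$ has inverse polynomial probability. This upper bound does not limit running time.

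## 1 Introduction

Regular languages are hard to learn from random examples, so positive results usually restrict both the languages and the distribution. One of the simplest subclasses is that of the principal shuffle ideals, in which a string is positive when it contains a fixed pattern as a subsequence. Angluin et al. [1] showed that even this class is hard in general, but that statistical queries learn it under the uniform distribution. Chen [3] extended the positive result to element-wise i.i.d. strings and patterns made of symbol sets. He also treated principal ideals under Markov chains, assuming lower bounds on the transition probabilities and on the probability of each string length. Membership queries have been studied more recently [10].

The algorithms of [1, 3] are sequential. The query that finds a symbol of the pattern is built from all the symbols before it. Rounds of adaptivity are a real cost: when statistical queries are answered by a distributed or locally private protocol, each round is an exchange with the data holders. Kasiviswanathan et al. [7] showed that one round is insufficient for a specially designed class, in which a first round finds a key that unlocks a parity. Daniely and Feldman [5] and Dagan and Feldman [4] proved one-round lower bounds for halfspaces under unrestricted distributions. We know of no earlier result excluding even a one-round learner for shuffle ideals under i.i.d. strings.

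Section 2 gives the preliminaries. Section 3 presents our main result: neither of the two main theorems of [3] can be achieved in $o(\log\log n)$ rounds. For any constant number of rounds, the number of queries or the inverse tolerance must be at least $\exp\exp\Omega(\log^{1/3}n)$. Section 4 shows that an exponential reduction in rounds is nevertheless possible for principal ideals, at quasi-polynomial query cost, under i.i.d. symbols and the length assumption of [3].

The proofs are self-contained but borrow several ideas. Hiding later information behind a key comes from [7], and passing from near orthogonality to a query bound is standard [13]. Recursive substitution into pairs of templates was used by Dudík and Schulman [6] for subsequence decks. Squaring a small discrepancy at successive scales was suggested by recent work on trace reconstruction [2, 11]. Lemma 5 is a quantitative zero-two law in the spirit of [12]. The upper bound lengthens known substrings from round to round, as in Margaritis and Skiena [9], and uses a halving argument like those in population recovery [14].

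## 2 Preliminaries

The alphabet $\Sigma$ has size $s$, the empty string is $\lambda$, and logarithms are to base 2. We write $u\sqsubseteq x$ if $u$ is a subsequence of $x$. A *factor* is a contiguous substring. Quasi-polynomial means $2^{(\log n)^{O(1)}}$.

**Definition 1 (Shuffle ideal)** *The principal shuffle ideal of a string $u$ is $\{x: u\sqsubseteq x\}$, and $f_u$ is its $0/1$ indicator. The extended shuffle ideal of sets $U_1,\dots,U_L\subseteq\Sigma$ is $\Sigma^*U_1\Sigma^*\cdots U_L\Sigma^*$.*

Let $x$ be an infinite i.i.d. string in which symbol $a$ has probability $p_a$. An example is $x$ truncated at an independent length $\Lambda\in\{1,\dots,n\}$. We write $\langle f,g\rangle=\mathbf E[fg]$ for the inner product over examples.

The *matcher* of $u$ reads $x$ from left to right, waits for the next unmatched symbol of $u$, and advances when that symbol arrives. Its finishing time $T_u$ is a sum of independent geometric variables, and $f_u=\mathbf 1[T_u\le\Lambda]$.

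**Definition 2 (Mean and distance)** *The mean of $u$ is $\ell(u)=\mathbf ET_u=\sum_j1/p_{u_j}$. Two strings $u,v$ of equal mean $\ell$ have distance $d(u,v)=\mathbf E|T_u-T_v|$, with both matchers reading the same $x$. Their relative distance is $d(u,v)/\ell$.*

If $\ell(u)$ is an integer, each window of length $2\ell(u)$ contains $u$ with probability at least $1/2$. Hence, for integers $J\ge1$,
$$\Pr[T_u>2J\ell(u)]\le2^{-J}.\tag{1}$$

**Definition 3 (Rounds of statistical queries)** *A statistical query [8] is a $0/1$ function of a labeled example. The oracle returns its expectation within tolerance $\tau$. An $R$-round learner submits $R$ batches of queries, each depending only on its coins and the answers to earlier batches.*

A conditional query as in [3] is a ratio of two ordinary queries in the same batch. Allowing such queries changes the tolerance only polynomially.

## 3 A lower bound for element-wise i.i.d. strings

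The hard patterns contain $R$ nested keys and one final bit. A round of queries may reveal the first unknown key, but reveals almost nothing beyond it.

### 3.1 The hard patterns

Let $n$ be large and $1\le R\le\frac1{10}\log\log n$. For a small absolute constant $c_1>0$, set
$$k=\big\lfloor c_1(32^{-R}\log n)^{1/3}\big\rfloor,\qquad K=2^k,\qquad M=K^3,\qquad N_1=K^{9(k+5)},\qquad N_{i+1}=N_i^{32}.$$
Then $k=\Omega(\log^{1/6}n)$, so $K$ exceeds every fixed power of $\log n$.

Since $(M^K+1)^K<2^M$, there are distinct $\pi,\pi'\in\{0,1\}^M$ with $\sum_j\pi_jj^r=\sum_j\pi'_jj^r$ for $0\le r<K$. This is the usual pigeonhole solution of the Prouhet–Tarry–Escott problem. Equivalently,
$$(1-z)^K\ \text{ divides }\ \textstyle\sum_{j=1}^M(\pi_j-\pi'_j)z^{j-1}.\tag{2}$$

We maintain a pair $(A_0,A_1)$ of strings with a common mean $\ell$. Initially these are two different symbols of probability $1/8$. A *step* introduces a new symbol $a$ of probability $1/(2\ell)$ and takes two binary *templates* of the same length $h$. Substituting $A_0a$ for $0$ and $A_1a$ for $1$ in the templates gives the new pair, whose mean is $3h\ell$.

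There are $R$ stages. Stage $i$ has a key $\kappa_i\in\{0,1\}^K$. With $N=N_i$ and $m_j=K^{9(j-1)}N^4$, it performs the following steps.

| Step $j$ | First template | Second template |
|---|---|---|
| $0$ | $\kappa_i0$ | $\kappa_i1$ |
| $1$ | $0^{m_1}\,10\,0^{m_1}$ | $0^{m_1}\,01\,0^{m_1}$ |
| $2,\dots,5$ | $0^{m_j}\,\pi\,0^{m_j}$ | $0^{m_j}\,\pi'\,0^{m_j}$ |
| $6,\dots,k+5$ | $0^{m_j}\,\pi^{m_j/M}\,0^{m_j}$ | $0^{m_j}\,(\pi')^{m_j/M}\,0^{m_j}$ |

For $j\ge1$ the template length lies between $2m_j$ and $3m_j$, and $18m_j\le N^5$. The symbols, their probabilities and all the means are independent of the keys.

Each step of stage $i$ multiplies the mean by at most $N_i^5$. The final mean $\ell_*$ therefore satisfies $\log\ell_*=O(32^Rk^3)$. We choose $c_1$ so that
$$\ell_*\le n^{1/10},\qquad N_{R+1}\le n^{1/10}.$$

Add two symbols $c,c'$ of probability $1/(2\ell_*)$ each, and a padding symbol $\#$ of probability $1/4$. A blank symbol $\bot$, used in no pattern, takes the remaining probability, which is at least $1/4$. The alphabet has $O(Rk)=O(\log^{1/3}n)$ symbols. Every symbol probability is a multiple of $1/(2\ell_*)$.

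Let $(A_0,A_1)$ be the final pair for $\kappa=(\kappa_1,\dots,\kappa_R)$, and let $H=\lfloor n/(6\ell_*)\rfloor$. The *hard patterns* are
$$u(\kappa,b)=A_bc_1\,A_bc_2\cdots A_bc_H\,\#^g,\qquad b\in\{0,1\}.$$
The symbols $c_1,\dots,c_H\in\{c,c'\}$ and the integer $g\le n/2$ are supplied by Lemma 2. They do not depend on $\kappa$ or $b$. All hard patterns have length at most $n$.

### 3.2 Round complexity of principal ideals

**Theorem 1** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $n$ be sufficiently large and $1\le R\le\frac1{10}\log\log n$. Take the symbol distribution above and any length distribution with $\Pr[\Lambda=n]\ge1/2$. If an $R$-round learner makes $q$ queries at tolerance $\tau$, where*
$$\max\{q,1/\tau\}\le2^{\,2^{\,c_0(32^{-R}\log n)^{1/3}}},$$
*then its expected error is at least $\epsilon_0$ for some principal shuffle ideal and some valid oracle. The learner may know the distribution, use unlimited computation and output any hypothesis.*

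In particular, such a learner cannot PAC learn with error $\epsilon$ and failure probability $\delta$ when $\epsilon+\delta<\epsilon_0$. The displayed bound exceeds every quasi-polynomial throughout the stated range of $R$.

Taking $\Lambda=n$ gives an instance of Theorem 1 of [3]. Spreading half of the length distribution uniformly gives an instance of Theorem 2 of [3], with every transition probability at least $1/n$ and every length probability at least $1/(2n)$.

Theorem 1 follows from two lemmas.

**Lemma 1** *Let hard patterns $u,u'$ share $\kappa_1,\dots,\kappa_i$. Let the hard pattern $v$ share $\kappa_1,\dots,\kappa_{i-1}$ with them but have a different $i$-th key. Then $|\langle f_u-f_{u'},f_v\rangle|\le n2^{-K}$.*

**Lemma 2** *One can choose $c_1,\dots,c_H$ and $g$ so that $u(\kappa,0)$ and $u(\kappa,1)$ label $x[1,n]$ differently with probability at least an absolute constant $\epsilon_1>0$, over $x$ and uniform $\kappa$.*

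The full proofs are in Appendix A. The idea is to regard the matcher of $v$ as an observer of the matcher of $u$. Because their keys differ, the two occasionally fall out of step, and the observer loses count of the periods in a long periodic stretch of $u$. It can then barely detect a defect that has been moved by one period, as in step 1. At each later step, (2) cancels the first-order difference seen by the observer, so the difference is essentially squared. The repeated templates in the last row of the table keep the two strings far enough apart in actual distance to carry the next key.

### 3.3 A generalization to the uniform distribution

Split each symbol $a$ into $2\ell_*p_a$ equally likely symbols, and replace $a$ in every pattern by that set. Inner products and disagreement probabilities between targets do not change. The proof of Theorem 1 uses nothing else about the targets.

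**Corollary 1** *Theorem 1 also holds for extended shuffle ideals under the uniform symbol distribution, on an alphabet of size $2\ell_*\le n$.*

## 4 Learning principal shuffle ideals in few rounds

We now allow any i.i.d. symbol distribution and assume, as in Section 4 of [3], that $\Pr[\Lambda=j]\ge t>0$ for $1\le j\le n$. Let $u$ be the target and $\epsilon$ the error parameter. Put $\alpha=\epsilon/2$ and $\nu=2sn/\epsilon$.

### 4.1 Statistical query algorithm

Let $\operatorname{occ}_u(w)$ count the occurrences of $w$ as a factor of $u$. Call $w$ *$m$-short* if $\Pr[T_w\le m]\ge\alpha/2$. For a string $y$ and an integer $k\ge0$, define
$$Z_u(y,k)=\sum_{i,j\ge0,\ i+j\le k}\Pr[u\sqsubseteq X_i\,y\,X'_j],$$
where $X_i,X'_j$ are independent random strings of lengths $i,j$.

Suppose for now that the distribution is known. For $m'\ge1$ and $m'+k\le n$, the quantity
$$\mathbf E_{y\in\Sigma^{m'}}\big[\mathbf 1[w\sqsubseteq y]\,Z_u(y,k)\big]\tag{3}$$
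can be estimated within $n^2\tau/t$ by at most $n^2$ simultaneous queries.

The first round disposes of nearly constant targets and finds how often each symbol occurs in $u$. Let $\mathcal U$ be the set of strings with those symbol counts. From then on the learner knows $\operatorname{occ}_u(w)$ for every $m$-short $w$, starting with $m=0$.

Let $B=\lceil C\log^2\nu\rceil$ for a large constant $C$. Each further round proceeds as follows.

1. A *piece* is an $m$-short factor of $u$, possibly empty, followed by at most one arbitrary symbol. List all concatenations $w$ of at most $4B$ pieces.
2. Estimate (3) within $\zeta=e^{-B/2}$ for every listed $w$ and all $1\le m'\le B(m+1)$, $0\le k\le n-m'$.
3. Choose any $v\in\mathcal U$ consistent with the known counts and these estimates. Replace $m$ by $B(m+1)$ and adopt the counts of the $m$-short factors of $v$.

Once $m\ge n$, the learner outputs $v$.

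### 4.2 PAC learnability in few rounds

**Theorem 2** *Under any element-wise i.i.d. distribution whose independent length satisfies $\Pr[\Lambda=j]\ge t$ for $1\le j\le n$, principal shuffle ideals are learnable to error $\epsilon$ in $O(\log n/\log\log n)$ rounds. The learner makes $\nu^{O(\log^2\nu)}$ statistical queries at tolerance $t\,\nu^{-O(\log\nu)}$. It needs $t$ but not the distribution. No bound on running time is claimed.*

The proof is in Appendix B. Its main point is that $Z_u$ is a linear combination of factor counts, with weights that depend only on the symbol counts of $u$. Factor counts are integers, and an isolation argument prevents their differences from nearly cancelling.

**Lemma 3** *Suppose $\Pr[T_u\le n]\ge\alpha$, and $v\in\mathcal U$ differs from $u$ in the count of some $m$-short factor. Then for some $1\le m'\le m$ and $0\le k\le n-m'$,*
$$\mathbf E_{y\in\Sigma^{m'}}\big(Z_u(y,k)-Z_v(y,k)\big)^2\ge\alpha^3n^{-O(\log n)}.$$

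## 5 Discussion

Consider principal ideals with $s\le n$, small constant error, i.i.d. symbols and every length of probability at least $1/(2n)$. With a sufficiently large quasi-polynomial budget for queries and inverse tolerance, the optimal number of rounds lies between $\Omega(\log\log n)$ and $O(\log n/\log\log n)$. Closing this gap is open. We also do not know whether the upper bound is achievable with polynomial resources or with strings of a single length. The lower bound uses a growing alphabet, together with either unequal symbol probabilities or symbol sets. It leaves open the case of principal ideals under the uniform distribution.

## Appendix A. Proof of Theorem 1

Throughout, $n$ is sufficiently large. We first show how distances behave under substitution.

**Lemma 4** *Let $w=B_1a_1\cdots B_ha_h$ and $w'=B'_1a_1\cdots B'_ha_h$, where every $B_i,B'_i$ has mean $\ell$ and every symbol $a_i$ has probability $1/(2\ell)$. Let $D_i$ be the difference between the times at which the two matchers finish their first $i$ blocks. Then*
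$$d(w,w')\ge\sum_{i=1}^h\Pr[D_{i-1}=0]\,d(B_i,B'_i).\tag{4}$$
*If $d(B_i,B'_i)\ge\delta\ell$ for at least $r$ indices, then $w,w'$ have relative distance at least $\min\{1,r\delta/2\}/(3h)$.*

**Proof** The sign of $D_{i-1}$ is known when the earlier matcher finishes block $i-1$. Given the history at that time, each matcher spends expected time $3\ell$ on block $i$. Therefore
$$\mathbf E\big[|D_i|;\,D_{i-1}\ne0\big]\ge\mathbf E\big[\operatorname{sign}(D_{i-1})D_i\big]=\mathbf E|D_{i-1}|.$$
Given $D_{i-1}=0$, the mean of $|D_i|$ is $d(B_ia_i,B'_ia_i)$. The same sign argument shows that this is at least $d(B_i,B'_i)$. Summing over $i$ proves (4). It also follows that $\mathbf E|D_i|$ is nondecreasing in $i$.

If $D_i\neq0$, the later matcher must still match $a_i$ after the earlier one has finished block $i$. Thus $\mathbf E|D_i|\ge2\ell\Pr[D_i\ne0]$. If $\Pr[D_i\ne0]\ge1/2$ for some $i$, then $d(w,w')\ge\ell$. Otherwise (4) gives $d(w,w')\ge r\delta\ell/2$. Divide by the mean $3h\ell$. ∎

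For a signed kernel $P$ on a countable set, let $\|P\|=\sup_\omega\sum_{\omega'}|P(\omega,\omega')|$. This norm is submultiplicative, and Markov kernels have norm 1.

**Lemma 5** *Let $P$ be a Markov kernel and $0<\beta<1$. Suppose $\sum_{\omega'}\min\{P^2(\omega,\omega'),P^3(\omega,\omega')\}\ge\beta$ for every $\omega$. Then $\|P^m(I-P)\|\le4/\sqrt{\beta m}$ for all $m\ge1$.*

**Proof** Choose a nonnegative kernel $V\le\min\{P^2,P^3\}$ with all row sums equal to $\beta$. We run a state $\omega_i$ together with two counters $C_i,C'_i$ that start at zero. Each move is one of the following.

- With probability $\beta$, the state moves by $V/\beta$. The counters increase by $(2,3)$ or $(3,2)$, according to a fair coin.
- For each $j\in\{2,3\}$, with probability $(1-\beta)/2$, the state moves by $(P^j-V)/(1-\beta)$. Both counters increase by $j$.

For either counter, the joint probability of increment $j$ and new state $\omega'$ is $\frac12P^j(\omega_i,\omega')$. Fix $\varphi$ with $|\varphi|\le1$ and put $L=\lfloor m/3\rfloor$. Then
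$$(P^{m-C_i}\varphi)(\omega_i)\qquad\text{and}\qquad(P^{m+1-C'_i}\varphi)(\omega_i)$$
are martingales for $0\le i\le L$. They coincide when $C'_i-C_i=1$. By optional stopping, $|(P^m\varphi-P^{m+1}\varphi)(\omega_0)|$ is at most twice the probability that $C'-C$ avoids 1 up to time $L$.

This difference makes $Y\sim\operatorname{Bin}(L,\beta)$ simple random walk steps. Given $Y$, it avoids 1 with probability $2^{-Y}\binom{Y}{\lfloor Y/2\rfloor}\le(Y+1)^{-1/2}$. Finally,
$$\mathbf E(Y+1)^{-1/2}\le\big(\mathbf E(Y+1)^{-1}\big)^{1/2}\le(\beta(L+1))^{-1/2}\le\sqrt{3/(\beta m)}.\qquad∎$$

Fix a string $v$, and call its matcher the *observer*. The observer's state is the pair $(i,j)$ of elapsed time and number of matched symbols. For a string $w$, let $P_w$ be the Markov kernel that describes how this state changes while a fresh matcher of $w$ runs to completion on the same symbols. The strong Markov property gives $P_{ww'}=P_wP_{w'}$.

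With $\varphi(i,j)=\Pr[\Lambda\ge i+T_{v[j+1,|v|]}]$, we have $\langle f_w,f_v\rangle=(P_w\varphi)(0,0)$. Hence
$$|\langle f_w-f_{w'},f_v\rangle|\le\|P_w-P_{w'}\|.\tag{5}$$

**Lemma 6** *Let $A$ have integer mean $\ell$, and let $a$ be a symbol not in $A$ with $p_a=1/(2\ell)$. Let $\bot$ occur in neither $Aa$ nor $v$, with $p_\bot\ge1/4$. Let $0<\eta\le1$. Suppose each occurrence of $a$ in $v$ is followed by either*

1. *a string $A'a$, where $A'$ avoids $a$, has mean $\ell$ and satisfies $d(A,A')\ge\eta\ell$, or*
2. *a symbol $a'\ne a$ with $p_{a'}\le p_a$.*

*Then $P=P_{Aa}$ satisfies the hypothesis of Lemma 5 with $\beta=\eta/(864J)$, where $J=\lceil\log(24/\eta)\rceil$.*

**Proof** Start the observer in any state $\omega$ and run the matcher of $(Aa)^3$. Call one of its matches of $a$ *unseen* if the observer is not waiting for $a$ at that moment.

We claim that one of the first two matches is unseen with probability at least $\eta/6$. If the first is seen, the observer has just passed an occurrence of $a$, and we restart time there.

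In case 1, the second match is unseen whenever $T_{Aa}<T_{A'a}$. By (4) and equality of the means,
$$\mathbf E(T_{A'a}-T_{Aa})_+=\tfrac12d(Aa,A'a)\ge\eta\ell/2.$$
Given $T_{Aa}<T_{A'a}$, the expected difference is at most $3\ell$. So this event has probability at least $\eta/6$.

In case 2, the second match is unseen if no $a'$ arrives before it. By Wald's identity, the expected number of $a'$ up to time $T_A$ is at most $1/2$. After that time, $a$ precedes $a'$ with probability at least $1/2$. The probability is therefore at least $1/4$, which proves the claim.

After the first unseen match, the next copy of $A$ is completed before another $a$ arrives with probability at least $1/2$, again by Wald's identity. Let $G$ be the set of input strings, stopped when $(Aa)^3$ is completed, for which both of these events occur and whose length is at most $18J\ell$. By (1),
$$\Pr[G]\ge\eta/12-2^{-J}\ge\eta/24.$$

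For $y\in G$, let $y'$ be obtained by replacing the $a$ at the first unseen match with $\bot$. The observer moves identically on $y$ and $y'$. On $y'$ the matcher keeps waiting until the next $a$. On $y$ it completes $A$ and then matches that same $a$. From there the two runs are exactly one period apart. So $y'$ completes $(Aa)^2$ at its last symbol, and leaves the observer in the same state as $y$ does.

We have $\Pr[y]\le(2/\ell)\Pr[y']$, and each $y'$ has at most $18J\ell$ preimages. The law of the final state, restricted to $G$, is thus at most $36J\,P^2(\omega,\cdot)$. It is also at most $P^3(\omega,\cdot)$. The overlap is at least $\Pr[G]/(36J)$. ∎

**Lemma 7** *Let $P,Q$ be Markov kernels with $\|P-Q\|\le\gamma$, where $\gamma\ge8^{-K}$. Suppose $\|P^{m'}(I-P)\|\le1/(16M)$, and let $m=Km'$. Substitute $P$ for $0$ and $Q$ for $1$ in $0^m\pi^r0^m$ and in $0^m(\pi')^r0^m$. The two products differ in norm by at most $2(rM\gamma)^2$.*

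**Proof** Put $\Delta=Q-P$. For $X_1,\dots,X_h\in\{P,Q\}$,
$$X_1\cdots X_h=P^h+\sum_jP^{j-1}(X_j-P)X_{j+1}\cdots X_h.$$
Replacing each $X_{j+1}\cdots X_h$ by $P^{h-j}$ changes the sum by at most $h^2\gamma^2/2$. Apply this to both middle parts, with $h=rM$. Up to an error of $(rM\gamma)^2$, the difference of the products is then a sum of $r$ terms. Each term is
$$E=P^m\Big(\sum_{j=1}^M(\pi_j-\pi'_j)P^{j-1}\Delta P^{M-j}\Big)P^m$$
multiplied on both sides by powers of $P$.

Let $\mathcal L$ and $\mathcal R$ be the commuting operations of left and right multiplication by $P$. By (2),
$$E=G(\mathcal L,\mathcal R)\,\big[(\mathcal L\mathcal R)^{m'}(\mathcal R-\mathcal L)\big]^K\Delta,$$
where $G$ is the homogenized quotient in (2). Division by $1-z$ takes partial sums of coefficients, so the absolute values of the coefficients of $G$ sum to at most $M^{K+1}$.

Since $\mathcal R-\mathcal L=(I-\mathcal L)-(I-\mathcal R)$, the bracket has norm at most $1/(8M)$. Thus $\|E\|\le M8^{-K}\gamma\le M\gamma^2$. The total is at most $(rM\gamma)^2+rM\gamma^2$. ∎

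We now apply these lemmas to the construction.

**Lemma 8** *The pair entering stage $i$ has relative distance at least $12K/N_i$, and the final pair has relative distance at least $n^{-1/10}$. Moreover, take two key sequences that first differ at stage $i$. After step $j$ of that stage, any string of one pair and any string of the other have relative distance at least $\eta_j$, where $\eta_0=1/N_i$ and $\eta_j=1/(9m_j)$ for $j\ge1$.*

**Proof** The initial pair has relative distance at least $1/8$. Assume the first claim for stage $i$, and write $N=N_i$. By Lemma 4, any two distinct templates of length $K+1$ yield strings at relative distance at least
$$\frac{6K/N}{3(K+1)}\ge\frac1N.$$
This covers step 0, both within a pair and across keys.

Across keys, Lemma 4 applies at step $j\ge1$ with $r=h\ge2m_j$ and $\delta=\eta_{j-1}$. Since $m_j\eta_{j-1}\ge1$, it gives relative distance at least $1/(3h)\ge\eta_j$.

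Within a pair, each of steps $1,\dots,5$ divides our lower bound by at most $18m_j\le N^5$, leaving $N^{-26}$. In each of the other $k$ steps, the templates differ in at least $m_j/M$ places, so the bound is divided by at most $18M\le K^4$. The stage ends with relative distance at least $N^{-27}\ge12K/N_{i+1}$. For $i=R$ this is at least $n^{-1/10}$. ∎

**Proof of Lemma 1** Use $v$ as the observer and write $N=N_i$. Follow the common construction of $u$ and $u'$ through stage $i$. Let $\gamma_j$ be the value of $\|P_{A_0}-P_{A_1}\|$ after step $j$.

Consider step $j\ge1$, with incoming pair $(A_0,A_1)$ and new symbol $a$. Put $P=P_{A_0a}$ and $Q=P_{A_1a}$, so that $\|P-Q\|\le\gamma_{j-1}$.

In $v$, an occurrence of $a$ that does not end a substituted template is followed by $A'a$, where $A'$ belongs to the corresponding incoming pair of $v$. An occurrence that does end one is followed by a rarer symbol, namely the symbol of the next step or one of $c,c'$. By Lemma 8, Lemma 6 therefore applies with $\eta=\eta_{j-1}\ge N^{-5}$. Here $864J=O(\log n)\le K$, so Lemma 5 gives
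$$\|P^m(I-P)\|\le4\sqrt{K/(\eta_{j-1}m)}.\tag{6}$$

At step 1, the difference of the two products is
$$P^{m_1}\big(Q(P-I)-(P-I)Q\big)P^{m_1}.$$
Hence $\gamma_1\le8\sqrt{K/N^3}\le1/N$.

At step $j\ge2$, take $m'=m_j/K=K^8m_{j-1}$. Then (6) gives $\|P^{m'}(I-P)\|\le12K^{-7/2}\le1/(16M)$, so Lemma 7 applies. Every bound that we supply to it below exceeds $8^{-K}$, because $\log N=o(K)$.

Steps $2,\dots,5$ have $r=1$, and each squares our bound on $2M^2\gamma_j$. Thus
$$\gamma_5\le(2M^2/N)^{16}\le\frac1{4N^{10}}.$$
The remaining steps have $rM\le N^5$, and induction gives
$$\gamma_j\le\frac{2^{-2^{j-5}}}{2N^{10}}\qquad(5\le j\le k+5).$$
In particular, $\gamma_{k+5}\le2^{-K}$.

Later template lengths do not depend on the keys. So $u'$ is obtained from $u$ by at most $n$ exchanges between the two strings produced by stage $i$. Each exchange changes the kernel by at most $2^{-K}$, and (5) completes the proof. ∎

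**Proof of Lemma 2** Fix $\kappa$, write $\ell=\ell_*$, and choose the $c_i$ independently and uniformly. Let $S_0,S_1$ be the finishing times of the two patterns without their padding. Put $D=S_0-S_1$ and $\theta=\ell\sqrt H$. Note that $n=O(\theta^2)$ and $\theta=o(n)$.

Each $S_b$ is a sum of independent geometric variables, with means at most $2\ell$ and total mean $3H\ell\le n/2$. A geometric variable of mean $w$ has variance at most $w^2$ and fourth central moment at most $9w^4$. Hence
$$\operatorname{Var}S_b\le6\theta^2,\qquad\mathbf E|D|\le5\theta,\qquad\mathbf ED^4=O(\theta^4).$$
By (4) and Lemma 8, the expected number of blocks that the two matchers finish simultaneously is at most $5\sqrt H\,n^{1/10}\le H/2$.

We next bound $\mathbf ED^2$ from below. For each $i$, consider the first arrival of $c$ or $c'$ while some matcher is waiting at the position of $c_i$. This time, the arriving symbol and the preceding motion are independent of the value of $c_i$. Given the preceding history, the arriving symbol is uniform on $\{c,c'\}$.

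If both matchers are waiting at that position, they finish block $i$ simultaneously. Otherwise, with probability at least $1/4$, the arriving symbol equals $c_i$ and differs from the symbol awaited by the other matcher. So in expectation there are at least $H/8$ times at which exactly one matcher advances on $c$ or $c'$.

Condition on the $c_i$ and reveal $x$ one symbol at a time. While a matcher waits for $a$, the Doob martingale of its finishing time has increments $1-\mathbf 1[x_j=a]/p_a$. At each time just counted, the Doob martingale of $D$ therefore moves by at least $\ell$. Orthogonality of increments gives $\mathbf ED^2\ge\theta^2/8$. By Hölder's inequality,
$$\mathbf E|D|\ge\frac{(\mathbf ED^2)^{3/2}}{(\mathbf ED^4)^{1/2}}\ge c_2\theta$$
for an absolute constant $c_2>0$.

It remains to choose the padding. Let $Y_b$ count the symbols $\#$ at positions in $(S_b,n]$. For $g\ge1$, the padded patterns disagree exactly when $\min_bY_b<g\le\max_bY_b$. The event $\min_bS_b<j\le\max_bS_b$ is determined before $x_j$ is read. Also $\mathbf E(S_b-n)_+\le12\theta^2/n=o(\theta)$. Thus
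$$\mathbf E|Y_0-Y_1|=\tfrac14\mathbf E\big|\min(S_0,n)-\min(S_1,n)\big|\ge c_2\theta/5.$$

With $\bar y=(n-3H\ell)/4$, we have $\mathbf E(Y_b-\bar y)^2=O(\theta^2+n)=O(\theta^2)$. So the expected number of disagreeing $g$ with $|g-\bar y|>C\theta$ is $O(\theta/C)$. For a large constant $C$, the disagreement probabilities of the remaining values of $g$ sum to at least $c_2\theta/10$. There are at most $2C\theta+1$ such values, all below $n/2$.

These bounds are uniform in $\kappa$. Average over $\kappa$, and then fix the best choice of $g,c_1,\dots,c_H$. ∎

**Proof of Theorem 1** Take $c_0=c_1/2$, so that $q,1/\tau\le2^{K/4}$. Draw $\kappa$ and $b$ uniformly.

Consider an ideal run in which round $i$ is answered exactly according to a *reference pattern*. This pattern has the true keys $\kappa_1,\dots,\kappa_i$, with all later keys and the final bit set to zero. Once the learner's coins are fixed, its queries in round $i$ depend only on $\kappa_1,\dots,\kappa_{i-1}$.

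Fix those keys and one query. Its expectation on target $u$ is a constant plus $\langle\psi,f_u\rangle$, for some $\psi$ with $|\psi|\le1$. Call a value of $\kappa_i$ *bad* if the reference answer is off by more than $\tau$ for some hard pattern with keys $\kappa_1,\dots,\kappa_i$.

Suppose there are $L$ bad values. For each, take the difference of the two indicators that witness it, signed so that its inner product with $\psi$ exceeds $\tau$. This gives functions $g_1,\dots,g_L$ of norm at most 1. By Lemma 1, their pairwise inner products are at most $2n2^{-K}\le\tau^2/2$. Therefore
$$L^2\tau^2\le\Big\|\sum_jg_j\Big\|^2\le L+L^2\tau^2/2,$$
and $L\le2/\tau^2$. A union bound shows that some ideal answer is invalid with probability at most $2Rq\tau^{-2}2^{-K}=o(1)$.

Let the actual oracle give the reference answer when it is valid, and the exact answer otherwise. The actual and ideal runs then agree with probability $1-o(1)$.

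The ideal hypothesis does not depend on $b$. It errs with probability $1/2$ over $b$ on every input where $u(\kappa,0)$ and $u(\kappa,1)$ disagree. By Lemma 2 and $\Pr[\Lambda=n]\ge1/2$, its expected error is at least $\epsilon_1/4$. The theorem follows with $\epsilon_0=\epsilon_1/5$. ∎

## Appendix B. Proof of Theorem 2

Write $\bar p_a=1-p_a$ and
$$\Phi_w(z)=\mathbf Ez^{T_w}=\prod_j\frac{p_{w_j}z}{1-\bar p_{w_j}z}.$$
Suppose the symbols of a nonempty string $w$ form a submultiset of those of $u$. Let $u\setminus w$ be any string made of the remaining symbols. If $w$ begins with $a$ and ends with $a'$, define
$$\Gamma(w,k)=[z^k]\,\frac{\Phi_{u\setminus w}(z)}{(1-z)(1-\bar p_az)(1-\bar p_{a'}z)}.$$
Both $\Gamma(w,k)$ and $Z_u(\lambda,k)$ depend on $u$ only through its symbol counts. Comparing coefficients gives, for $k<n$,
$$\Pr[T_{u\setminus w}\le k]\le\Gamma(w,k)\le n^2.\tag{7}$$

**Lemma 9** *For every $y$ and $k$,*
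$$Z_u(y,k)=Z_u(\lambda,k)+\sum_{w\ne\lambda}\operatorname{occ}_u(w)\,\Gamma(w,k)\,\mathbf 1[w\sqsubseteq y].$$

**Proof** Let $L=|u|$. If $X_i$ already contains $u$, then $y$ has no effect. For $r<L$, the probability that $X_i$ matches exactly $r$ symbols has generating function $\Phi_{u[1,r]}(z)/(1-\bar p_{u_{r+1}}z)$ in $i$.

If $r'$ symbols have been matched after $y$, the probability that $X'_j$ finishes the pattern has generating function $\Phi_{u[r'+1,L]}(z)/(1-z)$ in $j$. Raising the number of matched symbols from $r'-1$ to $r'$ increases this function by
$$\Phi_{u[r'+1,L]}(z)/(1-\bar p_{u_{r'}}z).$$
For $r'>r$, the string $y$ causes this increase exactly when $w=u[r+1,r']\sqsubseteq y$.

Multiply the two generating functions and sum over $r<r'$. Summing over $i+j\le k$ supplies the last factor $1/(1-z)$. ∎

For a finitely supported real function $\mu$ on strings, let $F_\mu(y)=\sum_w\mu(w)\mathbf 1[w\sqsubseteq y]$.

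**Lemma 10** *Suppose $\mu$ has at most $S$ nonzero values, each at least $\theta$ in absolute value. Let $|y|\le n$, and let some string in the support of $\mu$ be a subsequence of $y$. Then $y$ has a subsequence $y'$, formed from at most $2\log S+1$ intervals of $y$, with $|F_\mu(y')|\ge\theta(2n)^{-\log S}$.*

**Proof** We use induction on the support size. Discard the support strings that are not subsequences of $y$. This does not affect $F_\mu$ on subsequences of $y$. Let $w_0$ be the longest common prefix of the remaining strings, and let $y_0$ be the shortest prefix of $y$ containing $w_0$. If $w_0$ is itself in the support, then $F_\mu(y_0)=\mu(w_0)$ and we are done.

Otherwise some symbol $a$ follows $w_0$ in at least one and at most $S/2$ support strings. Write $y=y_0y_1ay_2$, where $y_1$ avoids $a$, and put $\mu'(w)=\mu(w_0aw)$. By induction, $y_2$ has a subsequence $y_2'$, formed from at most $2\log S-1$ intervals, with
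$$|F_{\mu'}(y'_2)|\ge\theta':=\theta(2n)^{1-\log S}.$$

For a string $r$ containing $a$, let $G(r)=F_{\mu'}(r)-F_{\mu'}(r^-)$, where $r^-$ is the part of $r$ after its first $a$. If $r$ avoids $a$, let $G(r)=F_{\mu'}(r)$. By telescoping, $F_{\mu'}(y_2')$ is a sum of at most $n$ values of $G$ on suffixes of $y_2'$. Some suffix $r$ therefore has $|G(r)|\ge\theta'/n$.

Support strings that continue $w_0$ with a symbol other than $a$ contribute equally to $F_\mu(y_0ar)$ and $F_\mu(y_0r)$. Hence
$$F_\mu(y_0ar)-F_\mu(y_0r)=G(r).$$
One of the two strings $y_0ar$ and $y_0r$ is the required $y'$. ∎

**Proof of Lemma 3** Let $W$ be the set of strings whose factor counts in $u$ and $v$ differ, so $|W|\le2n^2$. Let $m_*$ be the least integer for which some $w_*\in W$ is $m_*$-short. Every factor of $u$ or $v$ is $n$-short, so $1\le m_*\le\min\{m,n\}$. Put $k=n-m_*$.

For each $w\in W$, the time $T_u$ has the law of an independent sum $T_w+T_{u\setminus w}$. Thus
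$$\alpha\le\Pr[T_w<m_*]+\Pr[T_{u\setminus w}\le k].$$
The first term is below $\alpha/2$ by minimality of $m_*$, so (7) gives $\Gamma(w,k)\ge\alpha/2$. By Lemma 9, $Z_u(\cdot,k)-Z_v(\cdot,k)=F_\mu$, where $\mu$ has support $W$ and $|\mu|\ge\alpha/2$ on $W$.

A random $y\in\Sigma^{m_*}$ contains $w_*$ with probability at least $\alpha/2$. For each such $y$, Lemma 10 gives an index set $I$, a union of $O(\log n)$ intervals, with $|F_\mu(y_I)|\ge\alpha n^{-O(\log n)}$.

There are only $n^{O(\log n)}$ such index sets. So one fixed $I$ works with probability at least $\alpha n^{-O(\log n)}$. For fixed $I$, the string $y_I$ is i.i.d. of length $m'=|I|\le m_*$. Finally, $m'\ge1$ because $F_\mu(\lambda)=0$. ∎

**Proof of Theorem 2** Assume first that the distribution is known.

*The first round.* Estimate $\mathbf Ef_u$ within $\epsilon/4$. If the estimate is within $3\epsilon/4$ of 0 or 1, output that constant. Otherwise $u\ne\lambda$ and $\Pr[T_u\le n]\ge\alpha$. Then $|u|\le n$, and every symbol of $u$ has probability at least $\alpha/n$.

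For each symbol $a$ with $p_a\ge\alpha/n$, Lemma 9 reads
$$Z_u(a,n-1)-Z_u(\lambda,n-1)=\operatorname{occ}_u(a)\cdot\frac1{p_a}\sum_{j=1}^n\bar p_a^{\,n-j}\Pr[T_u\le j].$$
The multiplier of $\operatorname{occ}_u(a)$ is at least $\alpha$. Both it and the left side can be estimated in this same round, to within $\tau\nu^{O(1)}/t$. Rounding their ratio gives $\operatorname{occ}_u(a)$ exactly.

*A later round.* Suppose the counts of all $m$-short factors are known. Step 3 has a consistent choice, namely $u$. Let $v$ be any consistent choice, and let $w$ be a factor of $u$ or $v$. Cut $w$ greedily, each time taking the longest $m$-short prefix and one more symbol if any remains. The parts are pieces, and only the last can be $m$-short.

If $w$ is not listed, it begins with $4B$ pieces that are not $m$-short. Their matching times are independent, and each is at least $m+1$ with probability at least $1/2$. By Hoeffding's inequality,
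$$\Pr[T_w\le B(m+1)]\le e^{-B/2}=\zeta.$$

Fix $m'$ and $k$ as in step 2, and write $F_\mu=Z_u(\cdot,k)-Z_v(\cdot,k)$ as in Lemma 9. The support of $\mu$ has size at most $2n^2$, with $|\mu|\le n^3$ and $|F_\mu|\le n^2$. For $w$ in the support, $|\mathbf E_y[F_\mu(y)\mathbf 1[w\sqsubseteq y]]|$ is at most $2\zeta$ if $w$ is listed, and at most $n^2\zeta$ if it is not. Therefore
$$\mathbf E_yF_\mu(y)^2=\sum_w\mu(w)\,\mathbf E_y\big[F_\mu(y)\mathbf 1[w\sqsubseteq y]\big]\le2n^7\zeta.$$
For large $C$, this is below the bound of Lemma 3. So $u$ and $v$ have the same counts of all $B(m+1)$-short factors, as step 3 requires.

*Termination and cost.* After $\lceil\log n/\log B\rceil=O(\log n/\log\log n)$ such rounds, $m\ge n$. Then $u$ itself is $m$-short, so it is a factor of $v$. Since $|v|=|u|$, we have $v=u$. There are $\nu^{O(1)}$ pieces, so each round makes $\nu^{O(B)}$ queries. Tolerance $\tau=t\zeta/n^2=t\,\nu^{-O(\log\nu)}$ suffices throughout.

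*Unknown distribution.* Let $\tau$ now be the tolerance for parameters $\epsilon/2$ and $t/2$. One preliminary round, at tolerance $\tau/\nu^{O(1)}$, estimates the symbol and length probabilities well enough that the estimated example distribution is within $\tau/2$ of the true one in total variation. Answers at tolerance $\tau/2$ are then valid at tolerance $\tau$ for the estimated distribution. Running the algorithm for that distribution gives true error at most $\epsilon/2+\tau/2\le\epsilon$. ∎
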